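\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\N}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Scos}{\Sigma^{\mathrm{cos}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\arsinh}{arsinh}

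\title{A proof of the revised Litvak conjecture on moments of Gaussian minima for all large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kunisky (2026), revising a conjecture of Litvak (2018), proposed that the matrix $\Scos_{ij}=\cos(\pi(i-j)/n)$ minimizes $\EE[\min_{i=1}^n|g_i|^p]$, where $g\sim\N(0,\Sigma)$, over all $n\times n$ correlation matrices $\Sigma$.
We prove this exact inequality for every $p>0$ and all $n\geq n_0(p)$, and show that the minimizer is then unique up to permutations and sign changes.
Equivalently, for such $n$ and in every dimension, Kunisky's volumetric zone conjecture holds once it is averaged over the half-width $\alpha$ of the zones against $d(\sin^p\alpha)$.
We first combine a local plank inequality with an identity of Pillai and Meng to show that near-minimizers have approximately rank two.
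We then prove exact optimality among all matrices of approximately rank two.
The threshold $n_0(p)$ is not explicit, and the stronger conjecture of stochastic domination is not resolved here.
\end{abstract}

\section{Introduction}

Let $\Sigma$ be an $n\times n$ correlation matrix, let $g\sim\N(0,\Sigma)$, and set
\[
M(\Sigma):=\min_{i=1}^n|g_i|.
\]
If $\Sigma$ is the Gram matrix of unit vectors $u_1,\dots,u_n$, then $M(\Sigma)$ is distributed as the distance from a standard Gaussian point to the union of the hyperplanes $u_i^\perp$.
We ask which arrangement of hyperplanes minimizes the moments of this distance.

Litvak \cite{Lit} conjectured that the $u_i$ should form a regular simplex.
Kunisky \cite{Kun} refuted this using $n$ evenly spaced lines in a plane, whose Gram matrix is
\[
\Scos_{ij}:=\cos\left(\frac{\pi(i-j)}{n}\right),
\]
and put forward the following replacement.

\begin{conjecture}[Moment form of Conjecture 3.1 of \cite{Kun}]\label{conj}
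For all $n\geq1$, $p>0$, and $n\times n$ correlation matrices $\Sigma$, we have $\EE[M(\Scos)^p]\leq\EE[M(\Sigma)^p]$.
\end{conjecture}

Our main result settles this, for each $p$, for all but finitely many $n$.

\begin{theorem}\label{thm:main}
For every $p>0$ there is $n_0(p)$ such that, for all $n\geq n_0(p)$ and every $n\times n$ correlation matrix $\Sigma$,
\[
\EE[M(\Sigma)^p]\geq\EE[M(\Scos)^p]=2^{p/2}\,\Gamma\Big(1+\frac p2\Big)\frac{2n}{\pi}\int_0^{\frac{\pi}{2n}}\sin^p\theta\dd\theta .
\]
Equality holds only if $\Sigma$ is obtained from $\Scos$ by permuting coordinates and changing their signs.
\end{theorem}

The formula on the right is from \cite[Proposition 2.1]{Kun}.
For example, for large $n$ the least possible value of $\EE[\min_i g_i^2]$ is exactly $1-\frac n\pi\sin\frac\pi n$.

There is an equivalent statement about the zones $Z(u,\alpha):=\{v\in\SS^{d-1}:|\ip uv|\leq\sin\alpha\}$.
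The volumetric zone conjecture \cite[Conjecture 4.1]{Kun} asserts that, for each $\alpha$, evenly spaced coplanar normals maximize the normalized surface measure $\sigma_{d-1}$ of a union of $n$ such zones.
Writing Theorem~\ref{thm:main} in polar coordinates gives an averaged form, with a threshold that does not depend on $d$.

\begin{corollary}
Let $p>0$, $n\geq n_0(p)$, and $d\geq2$. Over $u_1,\dots,u_n\in\SS^{d-1}$, the quantity
\[
\int_0^{\pi/2}\sigma_{d-1}\Big(\bigcup_{j=1}^nZ(u_j,\alpha)\Big)\dd(\sin^p\alpha)
\]
is maximized precisely when the lines $\RR u_j$ are evenly spaced in a plane.
\end{corollary}

The proof has a global part and a local part. Let
\[
C_p:=\lim_{n\to\infty}n^p\,\EE[M(\Scos)^p]=\Big(\frac\pi2\Big)^p\,\frac{2^{p/2}\Gamma(1+p/2)}{p+1}.
\]
Call a sequence of configurations $u_1,\dots,u_n$, with $n\to\infty$ along some set of integers, \emph{nearly planar} if there are two-dimensional subspaces $E=E_n$ with $\frac1n\sum_j\dist(u_j,E)^2\to0$.
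We write $\Sigma_n$ for the Gram matrices.

\begin{theorem}\label{thm:global}
If $\limsup n^p\,\EE[M(\Sigma_n)^p]\leq C_p$, then the sequence is nearly planar.
\end{theorem}

\begin{theorem}\label{thm:local}
If a nearly planar sequence has $\EE[M(\Sigma_n)^p]\leq\EE[M(\Scos)^p]$ for each of its terms, then in all but finitely many terms the lines $\RR u_j$ are evenly spaced in a plane.
\end{theorem}

Theorem~\ref{thm:main} follows by applying these two results to an infinite sequence of exceptions.

\paragraph{Organization}
Section~\ref{sec:fixed} proves a sharp limiting inequality in a fixed dimension, with stability that is uniform in the dimension (Theorem~\ref{thm:fixed}).
Section~\ref{sec:global} deduces Theorem~\ref{thm:global} by random projection.
Section~\ref{sec:local} proves Theorem~\ref{thm:local} and can be read independently.
Section~\ref{sec:discussion} discusses earlier work and the sources of the methods.

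\paragraph{Notation}
The exponent $p>0$ is fixed, and unnamed constants $c,C>0$ may depend on it.
We write $\gamma$ and $\gamma_V$ for the standard Gaussian measures on the ambient space and on a subspace $V$.
The letter $Z$ denotes a standard Gaussian scalar, and $\chi_k$ the norm of a standard Gaussian vector in $\RR^k$.
The total mass of a measure $\mu$ is $|\mu|$.

\section{A sharp inequality in fixed dimension}\label{sec:fixed}

Fix $K\geq3$ and let $y\sim\N(0,I_K)$.
Given a finite even measure $\mu$ on $\SS^{K-1}$, consider the \emph{incidence measure} $\mathcal H^{K-1}|_{u^\perp}(dy)\,\mu(du)$.
Write its portion lying over the absolutely continuous part of its $y$-marginal as $dy\,\nu_y(du)$.
Thus $\nu_y$ records the density and the directions of the hyperplanes passing near $y$, and
\begin{equation}\label{eq:dom}
\gamma(dy)\,\nu_y(du)\leq(2\pi)^{-1/2}\,\gamma_{u^\perp}(dy)\,\mu(du).
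\end{equation}
For almost every $y$, as $\eps\to0$,
\begin{equation}\label{eq:blowup}
\text{the image of }\mu/\eps\text{ under }u\mapsto(u,\ip uy/\eps)\text{ tends vaguely to }\nu_y(du)\dd t.
\end{equation}
To see this, apply Lebesgue's differentiation theorem to the incidence measure, testing it on a continuous function $f(u)$ times a radial bump at scale $\eps$ centered at $y+\eps z$.
This gives the convergence on functions $f(u)\rho(t+\ip uz)$, where $\rho$ is the one-dimensional marginal of the bump.
These functions determine the limit, since $z$ is arbitrary and $\rho$ is arbitrarily narrow.

Let $A$ be a linear map, and let $\mu'$ be the image of $|Au|^{-1}\mu|_{\{Au\neq0\}}$ under $u\mapsto Au/|Au|$.
Wherever \eqref{eq:blowup} holds for both measures,
\begin{equation}\label{eq:linear}
\nu'_y\text{ dominates the image of }\nu_{A^\top y}|_{\{Au\neq0\}},\text{ with equality if $A$ is invertible.}
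\end{equation}
Finally, define
\[
\Theta(\mu):=\sqrt{2\pi}\;\EE\max_{\dim L=1}\nu_y(L)\leq|\mu|.
\]

For the rest of this section we consider a sequence of finite families of unit vectors $u_j\in\RR^K$ and weights $w_j>0$ such that $\max_jw_j\to0$ and $\sum_jw_j(\delta_{u_j}+\delta_{-u_j})/2\to\mu$ weakly.
Put $m_n(y):=\min_j|\ip{u_j}y|/w_j$.

\begin{theorem}\label{thm:fixed}
We have $\liminf\EE[m_n^p]\geq C_p|\mu|^{-p}$.
For each $\eps\in(0,1)$ there is $c(p,\eps)>0$, independent of $K$, such that $C_p$ can be replaced by $C_p+c(p,\eps)$ whenever $\Theta(\mu)\leq(1-\eps)|\mu|$.
\end{theorem}

\subsection{A local plank inequality}

To a nonzero measure $\nu=\nu_y$ we associate
\[
\lambda:=|\nu|,\qquad\lambda_*:=\max_{V\neq\{0\}}\frac{\nu(V)}{\dim V},\qquad\kappa:=\frac{\lambda}{\lambda_*}\geq1,
\]
where $V$ ranges over linear subspaces.
Let $G_k(x):=(1-x)_+^k$ for integers $k\geq1$, and define $G_\kappa$ for real $\kappa\geq1$ by linear interpolation in $\kappa$.

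\begin{lemma}\label{lem:plank}
For $t>0$, we have $\liminf\PP[m_n>t]\geq\EE[G_\kappa(2t\lambda_*)]$, where the integrand is read as $1$ if $\nu_y=0$.
\end{lemma}

\begin{proof}
Let $F$ be any weak-$*$ limit point of $\one\{m_n>t\}$.
For $A\succ0$ put
\[
B_A(y):=\int\frac{(Au)(Au)^\top}{|Au|^2}\,\nu_y(du).
\]
We claim that $F\geq\det(I-2tB_A)$ almost everywhere on $\{2tB_A\prec I\}$.
By \eqref{eq:linear}, it is enough to treat $A=I$.

Let $\psi_j$ be the even function with $\psi_j(0)=0$ and $\psi_j''=\one_{[-tw_j,tw_j]}$.
The $C^{1,1}$ functions $\Phi_n(y):=\frac12|y|^2-\sum_j\psi_j(\ip{u_j}y)$ converge locally uniformly to $\Phi(y):=\frac12|y|^2-t\int|\ip uy|\dd\mu$.
By Alexandrov's theorem, at almost every $y_0$ the function $\Phi$ has a second-order expansion with Hessian $H=I-2tB_I(y_0)$.
Suppose $H\succ0$. Fix $\eps>0$, take $\rho$ small, and then take $n$ large.
For every $|z|\leq(1-\eps)\rho$, the minimum of $\Phi_n-\ip{\nabla\Phi(y_0)+Hz}{\cdot}$ over the closed ball $D=B(y_0,\rho)$ is then attained in the interior.
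At almost every point arising in this way,
\[
0\preceq\nabla^2\Phi_n=I-\sum_j\one\{|\ip{u_j}y|\leq tw_j\}\,u_ju_j^\top ,
\]
which forces $\det\nabla^2\Phi_n=\one\{m_n>t\}$.
The area formula for $\nabla\Phi_n$ gives $|D\cap\{m_n>t\}|\geq(1-\eps)^K|D|\det H$, and the claim follows.

We now use the following fact \cite{BLYZ}.
If a measure of mass $K\lambda'$ on $\SS^{K-1}$ gives every proper nonzero subspace $V$ mass less than $\lambda'\dim V$, then its image under some map $u\mapsto Au/|Au|$ has second moment matrix $\lambda'I$.
For $\lambda'>\lambda_*$, this applies to $\nu_y$ plus a uniform measure of mass $K\lambda'-\lambda$.
Hence $\inf_A\|B_A(y)\|\leq\lambda_*$, and the infimum may be taken over a fixed countable dense set.
Since $B_A$ has trace $\lambda$ and $\log(1-x)$ is concave, we obtain $F\geq G_\kappa(2t\lambda_*)$ almost everywhere.
\end{proof}

Put $J_\kappa(b):=\EE[G_\kappa(b/\chi_3)]$.
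Integrating Lemma~\ref{lem:plank} in $t$ and using $\EE[\chi_3^p]\,\EE[\chi_2^p]=\Gamma(p+2)$, we find
\begin{equation}\label{eq:J}
\liminf\EE[m_n^p]\geq\frac{C_p}{\Gamma(p)}\,\EE\int_0^\infty s^{p-1}J_\kappa(s\pi\lambda_*)\dd s .
\end{equation}
In proving Theorem~\ref{thm:fixed} we may therefore assume that $\nu_y\neq0$ almost everywhere, and by scaling that $|\mu|=1$.

\subsection{A constraint on the local densities}

The next lemma restricts which families $(\nu_y)$ can come from hyperplanes.
Given $\nu\neq0$, let
\[
h(x):=\pi\int|\ip ux|\dd\nu(u),\qquad\mathcal Z(s):=\int e^{-sh}\dd\gamma,\qquad\varrho_s:=\frac{e^{-sh}\gamma}{\mathcal Z(s)}.
\]
Let $f_{s,u}$ be the density of $\ip ux$ under $\varrho_s$, and define
\[
D(s):=s\pi\int f_{s,u}(0)\dd\nu(u),\qquad Q_\nu(s):=\mathcal Z(s)\exp\Big(\tfrac12\EE_{\varrho_s}[sh]-D(s)\Big).
\]

\begin{lemma}\label{lem:constraint}
There is a strictly increasing function $\omega$ on $[0,1]$, with $\omega(0)=0$, such that for every Borel set $\Omega\subseteq\RR^K$,
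\[
\EE\Big[\one_\Omega\int_0^\infty s^{p-1}Q_{\nu_y}(s)\dd s\Big]\geq\Gamma(p)+\omega(\sigma_\Omega)-C\gamma(\Omega^c)^{1/2},\qquad\sigma_\Omega:=1-\sqrt{2\pi}\,\EE[\lambda\one_\Omega].
\]
Both $\omega$ and $C$ depend only on $p$.
\end{lemma}

\begin{proof}
Pillai and Meng \cite[Theorem 2.2]{PM} proved that, for arbitrary nonzero vectors $U_1,\dots,U_N$ and standard Gaussian $y$, the vector
\[
\xi:=\frac1N\sum_{i=1}^N\frac{U_i}{\ip{U_i}y}
\]
has norm distributed as $1/|Z|$.
In particular $\EE[e^{-s^2|\xi|^2/2}]=e^{-s}$.
Take the $U_i$ independent with law $\mu$, and let $P_u$ be the projection onto $u^\perp$.
If $u$ is not an atom of $\mu$, the same theorem applied in $u^\perp$ shows that $|P_u\xi|$ is distributed as $1/|Z|$ when $y\sim\gamma_{u^\perp}$.
Atoms contribute nothing to the left side of \eqref{eq:dom}. Therefore
\[
\sqrt{2\pi}\,\EE\Big[\one_\Omega\int e^{-s^2|P_u\xi|^2/2}\,\nu_y(du)\Big]\leq\EE\big[e^{-s^2/2Z^2};\,|Z|>z\big],\quad\text{where }\PP[|Z|\leq z]=\sigma_\Omega.
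\]
Set $\omega(\sigma_\Omega):=\frac12\int_0^\infty s^p\,\EE[e^{-s^2/2Z^2};|Z|\leq z]\dd s$ and
\[
F_s(x):=\Big(1+\frac p2\Big)e^{-s^2|x|^2/2}-\sqrt{\frac\pi2}\,s\int e^{-s^2|P_ux|^2/2}\,\nu_y(du).
\]
The first term integrates against $s^{p-1}ds$ to a multiple of $|x|^{-p}$.
Bounding its contribution on $\Omega^c$ by Cauchy--Schwarz, we get
\begin{equation}\label{eq:F}
\EE\Big[\one_\Omega\int_0^\infty s^{p-1}F_s(\xi)\dd s\Big]\geq\Gamma(p)+\omega(\sigma_\Omega)-C\gamma(\Omega^c)^{1/2}.
\end{equation}

Fix $y$ satisfying \eqref{eq:blowup}.
By the stable limit theorem \cite{Rva}, there are deterministic vectors $a_N$ such that $\xi-a_N$ converges in law to a Cauchy vector $X$ with characteristic function $e^{-h}$.
We will show that
\begin{equation}\label{eq:sup}
\int_0^\infty s^{p-1}\,\EE[F_s(a+X)]\dd s\leq\int_0^\infty s^{p-1}Q_{\nu_y}(s)\dd s\qquad\text{for all }a\in\RR^K.
\end{equation}
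This implies the lemma, as follows.
Truncating the positive term in \eqref{eq:F} to $s\leq S$ costs at most $(1+p/2)\int_S^\infty s^{p-1}e^{-s}\dd s$ and makes the inner integral bounded above.
For fixed $y$, the upper limit in $N$ of its expectation is at most the right side of \eqref{eq:sup}.
Indeed, we may pass to a subsequence along which $a_N$ converges or tends to infinity, and apply Fatou's lemma to the negative term.
It remains to apply the reverse Fatou lemma in $y$ and let $S\to\infty$.

To prove \eqref{eq:sup} we use two properties of $\varrho_s$.
First, it is a mixture of centered Gaussians with covariances at most $I$.
For finitely supported $\nu$ this holds because $e^{-|t|}$ is a mixture of functions $e^{-ct^2}$, and the general case is a weak limit.
Second, it satisfies an inequality of Ginibre type \cite{Gin}:
\begin{equation}\label{eq:ginibre}
\operatorname{Cov}_{\varrho_s}(\cos\ip vx,\cos\ip{v'}x)\geq0 .
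\end{equation}
Indeed, write two independent samples as $z+z'$ and $z-z'$.
The covariance becomes a positive multiple of
\[
\iint\phi(z)\phi(z')\exp\Big(2s\pi\int\min(|\ip uz|,|\ip u{z'}|)\dd\nu\Big)\dd z\dd z',
\]
where $\phi(z)=\sin\ip vz\sin\ip{v'}z\,e^{-|z|^2-2sh(z)}$, and this kernel is positive semidefinite.

Since $h$ is a positive mixture of functions $1-\cos\ip vx$, inequality \eqref{eq:ginibre} shows that the characteristic function $\hat\varrho_s(v)$ is nondecreasing in $s$.
Hence so is $f_{s,u}(0)$, and $D(s)$ increases continuously from $0$ to $\infty$.
Next, $\EE[e^{-|sX+v|^2/2}]=\mathcal Z(s)\hat\varrho_s(v)$.
Symmetrizing in $t$ and using \eqref{eq:ginibre} again gives
\[
\EE[e^{-s^2|P_u(a+X)|^2/2}]=\frac{\mathcal Z(s)}{\sqrt{2\pi}}\int_\RR\hat\varrho_s(sa+tu)\dd t\geq\sqrt{2\pi}\,\mathcal Z(s)\hat\varrho_s(sa)f_{s,u}(0).
\]
Thus $\EE[F_s(a+X)]\leq\mathcal Z(s)\hat\varrho_s(sa)(1+p/2-D(s))$.

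Choose $s_0$ with $D(s_0)=1+p/2$, and $r\geq0$ with $\hat\varrho_{s_0}(s_0a)=e^{-rs_0^2}$.
By the mixture property, $\hat\varrho_{s_0}(sa)$ is log-convex in $s^2$.
So $\hat\varrho_s(sa)\leq\hat\varrho_{s_0}(sa)\leq e^{-rs^2}$ for $s\leq s_0$, and both inequalities reverse for $s\geq s_0$.
The left side of \eqref{eq:sup} is therefore at most
\[
\int_0^\infty s^{p-1}\mathcal Ze^{-rs^2}\Big(1+\frac p2-D\Big)\dd s .
\]
If $r>0$, integrating the term $p/2$ by parts turns this into
\[
\int_0^\infty s^{p-1}\mathcal Ze^{-rs^2}\Big(1+rs^2+\tfrac12\EE_{\varrho_s}[sh]-D\Big)\dd s ,
\]
and $1+x\leq e^x$ gives \eqref{eq:sup}.
The case $r=0$ follows by letting $r\downarrow0$.
\end{proof}

\subsection{Comparing the two bounds}

\begin{lemma}\label{lem:compare}
There is a function $g:[1,\infty)\to[0,\infty]$, depending only on $p$ and bounded away from zero on $[1+\eps,\infty)$ for each $\eps>0$, such that every $\nu\neq0$ satisfies
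\[
\int_0^\infty s^{p-1}J_\kappa(s\pi\lambda_*)\dd s\geq\int_0^\infty s^{p-1}Q_\nu(s)\dd s+(\pi\lambda)^{-p}g(\kappa).
\]
\end{lemma}

\begin{proof}
Let $\beta:=\sqrt{2/\pi}$ and $q(b)^2:=\sup_{0<x<1}(1-x)e^{-\beta^2b^2/x}$.
Direct integration gives $J_1(b)=\PP[|Z|>b]$ and $J_2(b)=\EE[(|Z|-b)_+^2]$.

We first bound $Q_\nu(1)$. Write $\varrho=\varrho_1$ and $b=\pi\lambda_*$.
Let $V$ attain $\lambda_*$, and let $k=\dim V\leq\kappa$.
Split $\nu=\nu_1+\nu_2$ with $\nu_1=\nu|_V$, and correspondingly $h=h_1+h_2$ and $D(1)=D_1+D_2$.
With $\bar h_i:=\EE_\varrho[h_i]$,
\[
\log Q_\nu(1)=-\KL(\varrho\,\|\,\gamma)-(\bar h_1/2+D_1)-(\bar h_2/2+D_2).
\]
The mixture property gives $f_{1,u}(0)\,\EE_\varrho|\ip ux|\geq1/\pi$, so $D_i\bar h_i\geq\pi|\nu_i|^2$ by Cauchy--Schwarz.
In particular,
\[
\bar h_2/2+D_2\geq\beta\pi|\nu_2|=(\kappa-k)\beta b .
\]
The relative entropy of $\varrho$ is at least that of its marginal on $V$.
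By Pr\'ekopa's theorem, this marginal is proportional to $e^{-h_1-W}\gamma_V$ with $W$ even and convex.
Integration by parts gives $\EE_\varrho|x_V|^2\leq k-\bar h_1$.
As Gaussians maximize entropy for a given second moment, $\KL(\varrho\,\|\,\gamma)\geq-\frac k2(t+\log(1-t))$, where $t=\bar h_1/k$.
Since $D_1\geq kb^2/(\pi t)$, we obtain
\begin{equation}\label{eq:Qk}
Q_\nu(1)\leq q(b)^ke^{-(\kappa-k)\beta b}.
\end{equation}
If $k=1$, integrating the derivative of the marginal density $f$ over a half-line gives $2f(0)\geq b+\EE_\varrho|x_V|$, that is, $D_1\geq(b^2+\bar h_1)/2$.
The Gibbs variational principle gives $-\KL(\varrho\,\|\,\gamma)-\bar h_1\leq\log\EE[e^{-b|Z|}]=b^2/2+\log J_1(b)$.
So in this case
\begin{equation}\label{eq:Q1}
Q_\nu(1)\leq J_1(b)e^{-(\kappa-1)\beta b}.
\end{equation}

Next we show that, for $b>0$,
\begin{equation}\label{eq:scalar}
J_2(b)>J_1(b)e^{-\beta b}\qquad\text{and}\qquad J_2(b)>q(b)^2 .
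\end{equation}
Let $X$ have the law of $|Z|-b$ conditioned to be positive, and let $v:=\EE[X^2]=J_2/J_1$.
The density of $X$ is proportional to $e^{-bx-x^2/2}$, so $v=1-b\,\EE[X]$.
It is a nontrivial scale mixture of half-normal densities, so $\EE[X]<\beta\sqrt v$.
Together these give $\sqrt v>e^{-\arsinh(\beta b/2)}$, which implies the first inequality.
The supremum defining $q$ is attained at $x=\beta b\,e^{-\arsinh(\beta b/2)}$, and so
\[
-(\log J_2)'=\frac{2\EE[X]}v<2\beta e^{\arsinh(\beta b/2)}=-(\log q^2)'.
\]
As $J_2(0)=q(0)=1$, this proves the second inequality, and also that $q(b)\leq e^{-\beta b}$.

Define
\[
R_\kappa(b):=\begin{cases}J_1(b)e^{-(\kappa-1)\beta b}&\text{if }\kappa<2,\\ \max\{J_1(b)e^{-\beta b},q(b)^2\}\,e^{-(\kappa-2)\beta b}&\text{if }\kappa\geq2.\end{cases}
\]
Applying \eqref{eq:Qk} and \eqref{eq:Q1} to $s\nu$ gives $Q_\nu(s)\leq R_\kappa(s\pi\lambda_*)$.
The sequence $J_k$ is log-convex in the integer $k$, so $J_\kappa\geq J_1(J_2/J_1)^{\kappa-1}$ for all $\kappa\geq1$.
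By \eqref{eq:scalar}, $J_\kappa\geq R_\kappa$, strictly when $\kappa>1$.
We take $g(\kappa):=\int_0^\infty s^{p-1}(J_\kappa-R_\kappa)(s/\kappa)\dd s$, which is lower semicontinuous and positive on $(1,\infty)$.
Finally, $J_1(b)\leq e^{-\beta b}$ by log-concavity, so $R_\kappa(s/\kappa)\leq e^{-\beta s}$.
As $\kappa\to\infty$ we have $J_\kappa(s/\kappa)\to\EE[e^{-s/\chi_3}]>e^{-\beta s}$, by Jensen's inequality and $\EE[1/\chi_3]=\beta$.
Hence $\liminf_{\kappa\to\infty}g(\kappa)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $\liminf\EE[m_n^p]=C_p(1+e/\Gamma(p))$, which we may assume finite.
By \eqref{eq:J}, Lemma~\ref{lem:compare}, and Lemma~\ref{lem:constraint} with $\Omega=\RR^K$, we have $e\geq\EE[(\pi\lambda)^{-p}g(\kappa)]\geq0$.
Now take $\Omega=\{\kappa\leq1+\eps/2\}$. By H\"older's inequality,
\[
\gamma(\Omega^c)^{p+1}\leq\EE[\lambda]^p\,\EE[\lambda^{-p}\one_{\Omega^c}]\leq C(p,\eps)\,e .
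\]
The same lemmas give $\omega(\sigma_\Omega)\leq e+C\gamma(\Omega^c)^{1/2}$.
So $\sigma_\Omega<\eps/2$ if $e$ is small in terms of $p$ and $\eps$.
On $\Omega$ we have $\kappa<2$, so $\lambda_*$ is attained on a line.
Hence $\Theta(\mu)\geq(1-\sigma_\Omega)/(1+\eps/2)>1-\eps$.
\end{proof}

\section{Near-minimizers are nearly planar}\label{sec:global}

\begin{lemma}\label{lem:circle}
A finite even measure $\mu$ on $\SS^2$ with $\Theta(\mu)=|\mu|$ is carried by a great circle.
\end{lemma}

\begin{proof}
Assume $\mu\neq0$, and view it as a measure on $\RR^2$ in a projective chart whose line at infinity is null.
Modulo the scaling of $y$, the incidence measure is equivalent to the measure $\mu(dx)\dd\theta$ on pairs consisting of a point and a line through it with direction $\theta$.
The hypothesis says that the distribution of the line is absolutely continuous, and that almost everywhere the point is a function $x(L)$ of the line.

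Thus almost every orthogonal projection of $\mu$ is absolutely continuous, and almost all of the conditional measures on its fibers are point masses.
Tasso \cite{Tas} proved that a planar Radon measure is rectifiable if, for a set of directions of positive measure, its projection is absolutely continuous and almost all of these conditional measures have finite support.
So $\mu$ has a density with respect to length on countably many $C^1$ arcs.
Let $T_x$ be the tangent line at $x$.

Consider a pair $(x,x')$ with $x'\notin T_x$ and $x\notin T_{x'}$, and let $\theta$ be the direction of the line $L$ joining them.
On the product of the two arcs, the maps to $(x,\theta)$ and to $(x',\theta)$ are local diffeomorphisms near this pair.
So almost every such pair has $x=x(L)=x'$, which is impossible.
Hence $\mu\otimes\mu$-almost every pair has $x'\in T_x$ or $x\in T_{x'}$.
By Fubini's theorem, some line $L_0$ has positive mass.
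Almost every $x\in L_0$ has $T_x=L_0$, while for $x'\notin L_0$ the set $T_{x'}\cap L_0$ has at most one point and is null.
Therefore almost every $x'$ lies on $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take independent samples $g^{(1)},g^{(2)},\dots$ from $\N(0,\Sigma_n)$.
For $K\geq3$, let $q_j:=(g_j^{(1)},\dots,g_j^{(K)})\in\RR^K$.
We apply Section~\ref{sec:fixed} to the directions $q_j/|q_j|$ with weights $w_j=1/(n|q_j|)$.
For an independent $y\sim\N(0,I_K)$, the vector $(\ip{q_j}y)_j$ has the law of $|y|\,g^{(1)}$, so
\[
\EE[m_n(y)^p]=\EE[\chi_K^p]\cdot n^p\,\EE[M(\Sigma_n)^p].
\]
The total weight has mean $\EE[\chi_K^{-1}]$ and is bounded in $L^2$.
By a union bound, $\max_jw_j\to0$ in probability.
After passing to a subsequence and a Skorokhod coupling, we may assume that almost surely, for every $K$, the largest weight tends to zero and the weighted measures converge to a random measure $\mu^K$.
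The law of $\mu^K$ is rotation invariant.

Let $W_K:=|\mu^K|/\EE[\chi_K^{-1}]$, so that $\EE[W_K]=1$.
Theorem~\ref{thm:fixed}, Fatou's lemma, and the hypothesis give, as $K\to\infty$,
\[
\EE\Big[W_K^{-p}\big(C_p+c(p,\eps)\one\{\Theta(\mu^K)\leq(1-\eps)|\mu^K|\}\big)\Big]\leq C_p\,\EE[\chi_K^p]\,\EE[\chi_K^{-1}]^p=C_p+o(1).
\]
By strict convexity of $x^{-p}$, both $W_K$ and $\Theta(\mu^K)/|\mu^K|$ tend to $1$ in probability.
Hence
\[
t_K:=\frac{\EE[\Theta(\mu^K)]}{\EE[\chi_K^{-1}]}=\sqrt{2\pi}\;\EE\max_{\dim L=1}\nu^K_{e_1}(L)\longrightarrow1 .
\]
Here we used rotation invariance and the homogeneity $\nu_{ty}=\nu_y/t$, which also ensure that \eqref{eq:blowup} holds at $y=e_1$ almost surely.

Let $A$ be the projection onto the first three coordinates.
The measure $\mu^3$ dominates the transform $(\mu^K)'$ used in \eqref{eq:linear}, since the two agree before passing to the limit.
Moreover $\nu^K_{e_1}(\ker A)=0$ almost surely, because the mean of $\nu^K_{e_1}$ is uniform on the sphere of $e_1^\perp$.
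So \eqref{eq:linear} gives $t_3\geq t_K$ for every $K$.
Therefore $t_3=1$, and by Lemma~\ref{lem:circle} the measure $\mu^3$ is almost surely carried by a great circle.

It follows that, for $K=3$ and independent uniform indices $i,j,k$, we have $\det(q_i,q_j,q_k)\to0$ in probability.
Given the indices, this determinant is distributed as the determinant of a standard Gaussian $3\times3$ matrix times the square root of the corresponding principal minor of $\Sigma_n$.
So the average of these minors tends to zero.
Let $\sigma_1\geq\sigma_2\geq\cdots$ be the eigenvalues of $\Sigma_n/n$.
The average equals $6\sum_{a<b<c}\sigma_a\sigma_b\sigma_c$, the probability that three independent draws from $(\sigma_a)$ are distinct.
This is at least $(1-\sigma_1-\sigma_2)^2$, and $1-\sigma_1-\sigma_2=\min_E\frac1n\sum_j\dist(u_j,E)^2$.
Every subsequence thus has a nearly planar subsequence, which proves the theorem.
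\end{proof}

\section{Exact optimality near a plane}\label{sec:local}

We now prove Theorem~\ref{thm:local}. Fix a sequence as in its statement, realized in $\RR^n$.
We will choose a small $\eta\leq1/100$, then a large $T$, then a small $\delta_0\leq\eta$, all depending only on $p$.
Throughout, $n$ is large in terms of these.

Let $E$ be a plane minimizing $\sum_j\min(\delta_j,\delta_0)^2$, where $\delta_j:=\dist(u_j,E)$.
Call $j$ \emph{near} if $\delta_j\leq\delta_0$ and \emph{far} otherwise.
With $q:=\min(p/2,1)$, put
\[
\varphi:=\frac{\#\{j\text{ far}\}}n,\qquad\Delta:=\frac1n\sum_{j\text{ near}}\delta_j^2,\qquad\Delta':=\frac1n\sum_{j\text{ near}}\delta_j^{2+q}\leq\delta_0^q\Delta .
\]
All three tend to zero. We will show that they are eventually equal to zero.

\subsection{The slack}

Let $e(\theta)$ parametrize the unit circle of $E$.
Write $y=r(e(\theta+\pi/2)+Y)$ with $r>0$ and $Y\in E^\perp$, and let $\PP_*$ be the probability measure proportional to $r^p\gamma$.
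Under $\PP_*$, the angle $\theta$ is uniform and independent of $Y$, and $Y$ is a standard Gaussian vector divided by the independent scalar $r$.
Each coordinate of $Y$ has density proportional to $(1+t^2)^{-(p+3)/2}$.
It has variance $1/p$ and a finite moment of order $2+q$.
Set
\[
s_n:=\sin\frac\pi{2n},\qquad\ell_j:=\frac{|\ip{u_j}y|}{s_nr},\qquad\ell:=\min\Big(2,\min_{j\text{ near}}\ell_j\Big),\qquad\psi(t):=(1-t^p)_+ .
\]
Then $\EE[M(\Sigma_n)^p]=s_n^p\,\EE[\chi_2^p]\,\EE_*[\min_j\ell_j^p]$.
Define the \emph{slack}
\[
S:=\ell^p-1+\sum_{j\text{ near}}\psi(\ell_j)=(\ell^p-1)_++\Big(\sum_{j\text{ near}}\psi(\ell_j)-\psi(\ell)\Big),
\]
and let $\cS:=\EE_*[S]$ and $\cE:=\cS+\Delta'$.
Both terms on the right are nonnegative.
They measure the gaps and the overlaps of the sets $\{\ell_j\leq1\}$.
For evenly spaced lines in $E$ these sets tile space, so $S=0$.

Let $a(\delta_j):=n\,\EE_*[\psi(\ell_j)]$.
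Then $a(\delta)=ns_n\int_{-1}^1\psi(|t|)f_\delta(s_nt)\dd t$, where $f_\delta$ is the density of $\sqrt{1-\delta^2}\sin\theta+\delta Y_1$.
We have $f_0(x)=1/(\pi\sqrt{1-x^2})$ and, uniformly for $|x|\leq1/4$,
\[
f_\delta(x)=f_0(x)+\frac{\delta^2}2\Big((xf_0(x))'+\frac{f_0''(x)}p\Big)+o(\delta^2)\qquad\text{as }\delta\to0.
\]
This is Taylor's formula on the event $|\delta Y_1|\leq1/4$; outside $[-1/4,1/4]$, the density of $\delta Y_1$ is $O(\delta^{p+2})$.
Consequently $a(0)\to p/(p+1)$, and $(a(\delta)-a(0))/\delta^2\to1/2$ as $\delta\to0$ and $n\to\infty$.
We take $\delta_0$ small enough that $a(\delta)\leq a(0)+\delta^2$ for $\delta\leq\delta_0$.

For far $j$, let $b_j:=n\,\EE_*[(\ell^p-\ell_j^p)_+]$.
We have $\min_j\ell_j^p\geq\ell^p-\sum_{j\text{ far}}(\ell^p-\ell_j^p)_+$, and the hypothesis says that $\EE_*[\min_j\ell_j^p]\leq1-a(0)$.
Therefore
\begin{equation}\label{eq:budget}
\cS-\Delta+\frac1n\sum_{j\text{ far}}(a(0)-b_j)\leq0 .
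\end{equation}
The $b_j$ are bounded, since $f_\delta$ is uniformly bounded for $\delta\geq\delta_0$.
Hence $\cS\to0$ and $\cE\to0$.
We will bound $\Delta$ by a fraction of $\cS$, up to a negligible error, and show that $b_j$ stays below $a(0)$.

Write each near vector as $u_j=(e(\theta_j)+\zeta_j)/\sqrt{1+|\zeta_j|^2}$ with $\zeta_j\in E^\perp$, so that
\[
\ell_j=\frac{|\sin(\theta_j-\theta)+\ip{\zeta_j}Y|}{s_n\sqrt{1+|\zeta_j|^2}}.
\]
It has two \emph{signed copies}, $(\theta_j,\zeta_j)$ and $(\theta_j+\pi,-\zeta_j)$.
Given $Y$, call a near index $j$ \emph{tame} if $|\ip{\zeta_j}Y|\leq\eta$.
Let $U$ be the number of near indices that are not tame and have $\ell_j\leq2$.
Outside $[-\eta,\eta]$ the density of $\ip{\zeta_j}Y$ is at most $C_\eta\delta_j^{p+2}$, so conditioning on $\theta$ gives
\begin{equation}\label{eq:untame}
\EE_*[U]\leq C_\eta\Delta'.
\end{equation}

\subsection{A lemma on moving particles}

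Consider finitely many particles on $\RR$ whose positions $X_j(\tau)$ are affine functions of $\tau\in[-1,1]$.
Let $N(x,\tau)$ count the particles within distance $1/2$ of $x$, and define the \emph{defect}
\[
d(x,\tau):=(N(x,\tau)-1)_++\one\{\text{no particle is within distance $20$ of $x$}\}.
\]
Given $L\geq1$ and $\eps>0$, let $B_i$ be the set of times $\tau$ at which $\int_{|x-X_i(\tau)|\leq R}d(x,\tau)\dd x>\eps R$ for some $R\in[1,L]$.
Call $i$ \emph{regular} if $|B_i|\leq\eps$.

\begin{lemma}\label{lem:particles}
If $\eps$ is a small enough absolute constant, then two regular particles with relative speed at most $L$ do not meet during $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
Let $i$ be regular, and change frame so that $X_i\equiv0$.
Let $\cA_R$ be the set of particles that stay in $[-R,R]$; they have speed at most $R$.
Call a particle $l$ \emph{fast} at scale $R$ if its speed $v_l$ exceeds $20R$.
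Let $c_0:=1/41000$.

\emph{Step 1. Suppose $1000\leq R\leq L/10$ and $|\cA_R|\geq c_0R$. Then every interval of length $1/100$ in $[-3/4,3/4]$ contains a time outside $B_i$ at which $[-R,R]$ holds at most $C\sqrt\eps R$ fast particles.}

For a fast particle $l$ that visits $[-R,R]$ during $[-3/4,3/4]$, let $I_l\subseteq[-0.95,0.95]$ be the time interval that it spends in $[-3R,3R]$.
Let $\cF$ consist of those $l$ with $|I_l\cap B_i|\leq\sqrt\eps|I_l|$.
By the maximal inequality, the other intervals $I_l$ have a union of measure at most $2\sqrt\eps$.
By Markov's inequality, it therefore suffices to show that $m:=\sum_{l\in\cF}|I_l|\leq C\sqrt\eps R$.

At times outside $B_i$ there are at most $CR$ particles in $[-3R,3R]$, so $m\leq CR$ and $|\cA_R|\leq CR$.
Define $N'$ like $N$, counting only $\cA_R\cup\cF$.
Treating times outside and inside $B_i$ separately,
\[
\mathcal X:=\int_{-1}^1\int_{-2R}^{2R}(N'-1)_+\dd x\dd\tau\leq4\eps R+\eps|\cA_R|+\sqrt\eps\,m\leq C\sqrt\eps R .
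\]
Each pair $(k,l)\in\cA_R\times\cF$ meets at a point of $[-R,R]\times[-0.95,0.95]$. Give the pair weight $1/v_l$.
The total weight is $|\cA_R|\,m/(6R)\geq c_0m/6$, so it is enough to bound it by $C\mathcal X$.

Around each meeting point $z$, consider the boxes $z+[-\rho,\rho]\times[-\rho/R,\rho/R]$.
Select the one with the largest $\rho\in[1,R/20]$ on which $N'$ has average at least $2$, or take $\rho=1$ if there is none.
The bound on $\mathcal X$ forces $\rho\leq R/200$.
By Vitali's lemma, there are disjoint selected boxes $Q$ whose triples cover all the meeting points.
On each $10Q$ the average of $N'$ is at most $2$, so $\int_{10Q}N'\leq C\rho^2/R$.
A particle of $\cA_R$ meeting $3Q$ contributes at least $\rho/R$ to this integral, and a particle $l\in\cF$ meeting $3Q$ contributes at least $\rho/v_l$.
So there are at most $C\rho$ of the former, and the latter have $\sum1/v_l\leq C\rho/R$.

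If $N'$ has average at least $2$ on $Q$, the weight in $3Q$ is thus at most $C\rho^2/R\leq C\int_Q(N'-1)_+$.
Otherwise $\rho=1$, and a single $k\in\cA_R$ accounts for a fixed fraction of the weight in $3Q$.
Each $l$ meeting $k$ there stays within $1/2$ of $k$ for time at least $1/(2v_l)$.
So the weight is at most $C\int_{10Q}(N'-1)_+$.
The boxes $10Q$ with $\rho=1$ have bounded overlap, and summing over $Q$ completes Step 1.

\emph{Step 2. We have $|\cA_R|\geq c_0R$ for all $1000\leq R\leq L$.}

For $R\leq41000$ this holds because $i\in\cA_R$.
Suppose that it holds at scale $R$, with $41R\leq L$, and take a time given by Step 1.
The second term in the defect shows that $[-R,R]$ then holds at least $R/40$ particles.
At least $R/50$ of them are not fast, and these belong to $\cA_{41R}$.
So the claim holds at scale $41R$.

\emph{Step 3.}
Suppose that a regular particle $j\neq i$, of speed $v\leq L$, meets $i$ at a time $|\tau_0|\leq1/2$.
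If $v\leq80000$, the two stay within $1/2$ of each other for a time bounded below, contradicting $|B_i|\leq\eps$.
Otherwise let $R=v/40$.
Step 2 applied to $j$ gives at least $c_0R/2$ particles that stay within $R/2$ of $X_j$.
They are fast at scale $R$, and they lie in $[-R,R]$ whenever $|\tau-\tau_0|\leq1/80$.
This contradicts Step 1.
\end{proof}

\subsection{Most vectors lie on a Lipschitz graph}

\begin{proposition}\label{prop:graph}
For every $T\geq1$ there is a set $\cG$, containing all but $C_Tn\cE$ of the near indices, such that $|\zeta_i|\leq1/T$ for $i\in\cG$ and
\[
|\zeta_i-\zeta_j|<|\theta_i-\theta_j|/T
\]
for all distinct signed copies of elements of $\cG$.
The constant $C_T$ depends only on $p$, $\eta$, and $T$.
\end{proposition}

\begin{proof}
Take, independently, a uniform angle $\theta_0$, a uniform $\rho\in[1,2]$, and standard Gaussian vectors $G,G'$ in $E^\perp$.
Put $Y(\tau):=\rho(G+T\tau G')$ and $L:=1/s_n$, and consider the random slice
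\[
y(x,\tau):=e(\theta_0+\pi/2)-s_nx\,e(\theta_0)+Y(\tau),\qquad|x|\leq2L,\quad|\tau|\leq1.
\]
Each near $j$ with $|\cos(\theta_j-\theta_0)|\geq1/4$ defines a particle by
\[
s_nX_j(\tau)=\tan(\theta_j-\theta_0)+\frac{\ip{\zeta_j}{Y(\tau)}}{\cos(\theta_j-\theta_0)},
\]
and on the slice $|x-X_j|/10\leq\ell_j\leq|x-X_j|$.
Any other near $j$ can have $\ell_j\leq2$ on the slice only where it is not tame.
Hence $d\leq C(S+U)$.

For fixed $(x,\tau)$, the $\theta$-coordinate of $y(x,\tau)$ is uniform.
Its $Y$-coordinate is an independent standard Gaussian vector times a scalar that has bounded density on a compact subset of $(0,\infty)$.
So the law of $(\theta,Y)$ is at most $C_T$ times its law under $\PP_*$, and \eqref{eq:untame} gives $\EE\int_{-1}^1\int_{-2L}^{2L}d\leq C_Tn\cE$.

Call a particle \emph{central} if it stays in $[-L,L]$.
At any time $\tau$, Vitali's lemma covers the unit intervals around the central particles $i$ with $\tau\in B_i$ by a set of measure at most $C\int_{-2L}^{2L}d\dd x$.
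Since $N\leq1+d$, the number of those particles obeys a bound of the same form.
So the expected number of central particles that are not regular is at most $C_Tn\cE$.
For a small absolute constant $c$, let $\cG$ consist of the near indices $i$ that have $|\zeta_i|\leq c/T$ and probability at most $c$ of being central and not regular.
By Markov's inequality, at most $C_Tn\cE$ near indices are omitted.

Suppose that two distinct signed copies from $\cG$ have $|\zeta_i-\zeta_j|\geq|\theta_i-\theta_j|/T$. Then $|\theta_i-\theta_j|\leq2c$.
When $|\theta_0-\theta_i|\leq1/4$, we can write $s_n(X_i-X_j)=A+\ip w{Y(\tau)}$ with
\[
|A|\leq2|\theta_i-\theta_j|,\qquad|w|\geq|\zeta_i-\zeta_j|-|\zeta_j|\,|\theta_i-\theta_j|\geq|A|/(4T).
\]
So the two particles meet during $[-1/2,1/2]$ with probability at least an absolute constant that does not depend on $c$.
For such $\theta_0$, outside an event of probability $O(c)$, both particles are central and regular and their relative speed is at most $L$.
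For small $c$ this contradicts Lemma~\ref{lem:particles}.
\end{proof}

\subsection{The near vectors}

Order the signed copies of $\cG$ by angle.
An \emph{edge} $e=(i,i')$ is a consecutive pair, and we write
\[
\theta_{i'}-\theta_i=\frac\pi n(1+g_e),\qquad\zeta_{i'}-\zeta_i=\frac\pi nz_e ,
\]
so that $|z_e|\leq(1+g_e)/T$.
Sums over edges include one edge from each antipodal pair.

\begin{lemma}\label{lem:edges}
There is a choice of $\eta$ such that, for all sufficiently large $T$ and then all large $n$,
\[
\frac1n\sum_{|g_e|\leq\eta}(pg_e^2+|z_e|^2)\leq\frac52\cS+C\Delta',\qquad\frac1n\sum_e|g_e|\leq C(\sqrt\cE+\varphi).
\]
Here $C$ does not depend on $T$ or $\delta_0$.
\end{lemma}

\begin{proof}
Fix $Y$, and let $S'$ be the slack computed from the tame indices alone.
Then $S'\leq S+2^pU$, so $\EE_*[S']\leq\cS+C_\eta\Delta'$.
Each tame signed copy $j$ gives one arc of $\{\theta:\ell_j\leq1\}$, with endpoints
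\[
\theta_j+\arcsin\Big(t_j\pm s_n\sqrt{1+|\zeta_j|^2}\Big),\qquad t_j:=\ip{\zeta_j}Y .
\]
Where $\ell_j\leq4$, its slope in $\theta$ has absolute value $(1+O(\eta^2))2n/\pi$.
For an edge with tame ends and $|\ip{z_e}Y|\leq\eta$, let $\pi D_e/n$ be the left endpoint of the arc of $i'$ minus the right endpoint of the arc of $i$.
Since $2\arcsin s_n=\pi/n$, expanding the arcsine gives
\begin{equation}\label{eq:De}
D_e=g_e+\ip{z_e}Y+O\big(n^{-2}|\ip{z_e}Y|+t_i^2+t_{i'}^2+\delta_i^2+\delta_{i'}^2\big).
\end{equation}
We will use the following counting bound, valid for $t<1$:
\begin{equation}\label{eq:count}
S'\geq\tfrac12\psi(t)\,k\qquad\text{wherever $k\geq2$ tame indices have }\ell_j\leq t .
\end{equation}

Call an edge \emph{active} if $|g_e|\leq\eta$, $|\ip{z_e}Y|\leq\eta$, and its ends are tame. Then $|D_e|\leq3\eta$.
Let $H_e$ be the interval between the two endpoints defining $D_e$.
Call an active edge \emph{clean} if no third tame index has $\ell_j\leq1.1$ anywhere on $H_e$.
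The intervals $H_e$ of clean edges are disjoint.
On $H_e$, the function $\min(\ell_i,\ell_{i'})-1$ if $D_e>0$, or $1-\max(\ell_i,\ell_{i'})$ if $D_e<0$, is within a factor $1+O(\eta)$ of a tent of height $|D_e|$.
So for a clean edge,
\[
\int_{H_e}S'\dd\theta\geq(1-C\eta)\frac p2\cdot\frac\pi nD_e^2 .
\]
If an active edge is not clean, the zero of a third $\ell_j$ lies within $1.2\cdot\pi/(2n)$ of the zero of $\ell_i$ or of $\ell_{i'}$.
The two functions are then both at most $0.7$ on an interval of length $c/n$.
By \eqref{eq:count} there are at most $Cn\int S'\dd\theta$ such edges, with $C$ independent of $\eta$, and each has $D_e^2\leq9\eta^2$.
Altogether,
\[
\frac pn\sum_e\EE_*[D_e^2;\,e\text{ active}]\leq(2+C\eta)\,\EE_*[S'].
\]
For $|g_e|\leq\eta$ and large $T$, the symmetry of $Y$ gives
\[
\EE_*\big[(g_e+\ip{z_e}Y)^2;\,|\ip{z_e}Y|\leq\eta\big]\geq0.99\,(g_e^2+|z_e|^2/p).
\]
Restricting to tame ends lowers the left side by at most $C_\eta(\delta_i^{2+q}+\delta_{i'}^{2+q})$.
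On that event, the last four error terms in \eqref{eq:De} have mean square obeying the same bound.
Using $(x+x')^2\geq0.99x^2-100x'^2$, we obtain the first claim once $\eta$ is small. We now fix $\eta$.

If $g_e<-\eta$, then with probability at least $1/2$ the ends are tame and $|\ip{z_e}Y|\leq\eta/2$.
By \eqref{eq:De}, both $\ell_i$ and $\ell_{i'}$ are then at most $1-\eta/8$ on an interval of length $c\eta/n$.
By \eqref{eq:count} there are at most $Cn\cE$ such edges.
Together with the first claim, this gives $\frac1n\sum_e(g_e)_-\leq C\sqrt\cE$.
The edges have total length $\pi$, so $\frac1n\sum_eg_e=1-|\cG|/n\leq\varphi+C_T\cE$.
The second claim follows because $\cE\to0$.
\end{proof}

\begin{proposition}\label{prop:near}
If $\delta_0$ is small enough, then $\Delta\leq\frac12\cS+\varphi^2$ for large $n$.
\end{proposition}

\begin{proof}
Interpolate the points $(\theta_i,\zeta_i)$ of $\cG$ linearly to a function with $\zeta(\theta+\pi)=-\zeta(\theta)$.
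Split its derivative as $f_1+f_2$, where $f_1$ is the part on edges with $|g_e|\leq\eta$.
Let $F_1,F_2$ be the antiperiodic primitives, so that $\zeta=F_1+F_2$.
Write $\|\cdot\|$ for the normalized $L^2$ norm on the circle.
By Lemma~\ref{lem:edges}, the remaining edges have total length at most $C(\sqrt\cE+\varphi)$, and
\[
\|f_1\|^2\leq2.6\,\cS+C\Delta',\qquad\sup|F_2|\leq\int_0^\pi|f_2|\leq C(\sqrt\cE+\varphi)/T .
\]
The first harmonic of $F_1$ has the form $\Lambda e(\theta)$ for a linear map $\Lambda:E\to E^\perp$.
The remainder $w:=F_1-\Lambda e$ has only odd frequencies, all at least $3$, so $\|w\|\leq\|w'\|/3\leq\|f_1\|/3$.
Since $\frac1n\sum_e|g_e|\to0$, the distribution functions of $\frac1n\sum_{i\in\cG}\delta_{\theta_i}$ and of $d\theta/\pi$ on $[0,\pi)$ differ uniformly by $o(1)$.
The supremum and the total variation of $|w|^2$ are $O(\|f_1\|^2)$.
Hence $\frac1n\sum_{i\in\cG}|w(\theta_i)|^2\leq(\frac19+o(1))\|f_1\|^2$.

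Let $E'$ be the graph of $\Lambda$. For $i\in\cG$ we have $\dist(u_i,E')\leq|w(\theta_i)+F_2(\theta_i)|$.
Compare $E$ with $E'$ in the minimization that defines $E$.
A far index contributes no more for $E'$ than for $E$, and a near index outside $\cG$ contributes at most $\delta_0^2$.
Therefore
\[
\Delta\leq\frac1n\sum_{i\in\cG}\big(1.1\,|w(\theta_i)|^2+11\,|F_2(\theta_i)|^2\big)+C_T\delta_0^2\cE\leq\frac13\cS+C\Delta'+\frac C{T^2}(\cE+\varphi^2)+C_T\delta_0^2\cE .
\]
As $\cE=\cS+\Delta'$ and $\Delta'\leq\delta_0^q\Delta$, it suffices to take $T$ large and then $\delta_0$ small.
\end{proof}

\subsection{The far vectors}

\begin{proposition}\label{prop:far}
There is $c>0$ such that, for large $n$, every far $j$ has $b_j\leq a(0)-c$.
\end{proposition}

\begin{proof}
Keep $\delta_0$ fixed, and apply Proposition~\ref{prop:graph} and Lemma~\ref{lem:edges} again, now with $T\to\infty$ slowly enough that $\frac1n\sum_e|g_e|\to0$.
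Uniformly over edges, the plane $E_e$ spanned by $u_i,u_{i'}$ is then within angle $o(1)$ of $E$, and the angle between $u_i$ and $u_{i'}$ is $(1+o(1))(\theta_{i'}-\theta_i)$.
Apart from a set of exceptional edges of total length $o(1)$, we have $g_e=o(1)$ uniformly.

Following the edges leads from a vector to its negative.
So the double wedges $W_e:=\{y:\ip{u_i}y\ip{u_{i'}}y\leq0\}$ cover space, and
\[
b_j\leq n\sum_e\EE_*\big[\one_{W_e}\big(\min(\ell_i,\ell_{i'},2)^p-\ell_j^p\big)_+\big].
\]
Each expectation is at most $2^p\,\PP_*[W_e\cap\{\ell_j\leq2\}]\leq Cs_n(\theta_{i'}-\theta_i)/\delta_0$.
To see this, work in a five-dimensional subspace containing $E$, $E_e$, and $u_j$, and bound $r$ by the norm there.
Three orthonormal coordinates have bounded joint density on $\SS^4$, and $\dist(u_j,E_e)\geq\delta_0/2$, which gives the estimate.
Thus the exceptional edges contribute $o(1)$.

For any other edge, drop the truncation at $2$.
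By homogeneity, the expectation is then unchanged if $r$, $\theta$, and $\PP_*$ are defined using $E_e$ in place of $E$.
The wedge has probability $(1+o(1))/n$, and on it $\min(\ell_i,\ell_{i'})$ is asymptotically uniform on $[0,1]$.
Let $k_j(\theta)$ be the conditional density at zero of $\ip{u_j}y/r$ given $\theta$, for the original plane $E$.
These functions are uniformly Lipschitz over far $j$, and $k_j$ has mean $f_{\delta_j}(0)$.
On $W_e$, the corresponding density for $E_e$ equals $k_j(\theta_i)+o(1)$ throughout $[-2s_n,2s_n]$.
Since $\int_\RR(m^p-|t|^p)_+\dd t=\frac{2p}{p+1}m^{p+1}$, the edge contributes
\[
\frac{2ps_n}{(p+1)(p+2)}\,(k_j(\theta_i)+o(1))
\]
to the bound on $b_j$.
Summing over edges gives
\[
b_j\leq\frac p{p+1}\cdot\frac{\pi f_{\delta_j}(0)}{p+2}+o(1).
\]
Under $\gamma$, conditionally on $\ip{u_j}y=0$, the variable $r^2$ is distributed as $Z_1^2+\delta_j^2Z_2^2$ for independent standard Gaussians $Z_1,Z_2$. Therefore
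\[
\pi f_\delta(0)=\frac{\EE[(Z_1^2+\delta^2Z_2^2)^{(p+1)/2}]}{\EE[|Z|^{p+1}]}\leq\Big(\frac2\pi\int_0^{\pi/2}\cos^{p+1}\theta\dd\theta\Big)^{-1}<p+2,
\]
where the last step uses $\cos\theta>1-2\theta/\pi$.
Since $a(0)\to p/(p+1)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Substituting Propositions~\ref{prop:near} and~\ref{prop:far} into \eqref{eq:budget} gives
\[
\tfrac12\cS+c\varphi-\varphi^2\leq0 .
\]
Since $\varphi\to0$, for large $n$ this forces $\cS=\varphi=0$, and then $\Delta=0$.
So all the $u_j$ lie in $E$.
As the slack vanishes, the $n$ arcs $|\theta-\theta_j|\leq\pi/(2n)$ cover $\RR/\pi\mathbb Z$, and the $\theta_j$ are evenly spaced.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Related work}

The problem of minimizing moments of $M(\Sigma)$ was posed by Litvak \cite{Lit} alongside the corresponding problem for Gaussian maxima.
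For maxima the simplex is indeed extremal, as shown by Mulgund \cite{Mul}.
Kunisky \cite{Kun} found $\Scos$, showed that it beats the simplex for $n=4$ and $p=2$, and reduced its optimality to the volumetric zone conjecture.
The covering case of that conjecture is the zone problem of Fejes T\'oth \cite{FT}, solved by Jiang and Polyanskii \cite{JP}.

The order $n^{-p}$ of the minimum follows from the bounds of Gordon, Litvak, Sch\"utt, and Werner \cite{GLSW}.
Bakaev and Polyanskii \cite{BP} showed that a single central plank covers the most of a Euclidean ball among plank families of a given total width.
Letting the dimension grow, their result gives $\EE[M(\Sigma)^p]\geq n^{-p}\,\EE[|Z|^p]$.
For $p=2$ this has constant $1$, while the sharp limiting constant is $C_2=\pi^2/6$.

Several of our steps adapt known ideas.
Lemma~\ref{lem:plank} is a local version of the volume-preserving form of Bang's argument \cite{Bang} used in \cite{BP}, written as an Alexandrov--Bakelman--Pucci estimate.
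The vector field $\xi$ of Pillai and Meng \cite{PM} also appears in the solution of the strong polarization problem by Mart\'inez and Ortega-Moreno \cite{MOM}.
That work, and the proof of the Gaussian product inequality by Ouimet and Greaves \cite{OG}, suggested looking for a constraint like Lemma~\ref{lem:constraint}.
The proof of \eqref{eq:ginibre} is Ginibre's duplication argument \cite{Gin}, and Regev and Stephens-Davidowitz \cite{RS} prove a closely related inequality for lattices.
Proposition~\ref{prop:graph} is analogous to the theorem of Chang, D\k{a}browski, Orponen, and Villa \cite{CDOV} that sets of nearly maximal Favard length lie mostly on a Lipschitz graph.
Our application needs the exceptional set to be bounded linearly in the deficit, and we obtain this directly from Lemma~\ref{lem:particles}.

\subsection{What is not proved here}

Section~\ref{sec:global} uses compactness and a qualitative rectifiability theorem, so it gives no value for $n_0(p)$.
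We do not prove Conjecture~\ref{conj} below that threshold.
The argument is also specific to moments, since Lemma~\ref{lem:constraint} constrains the local densities only after averaging over scales.
The stochastic domination conjectured in \cite{Kun}, and the volumetric zone conjecture at a fixed width, would require a further idea.

\end{document}
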